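\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\LM}{\mathbb{M}}
\newcommand{\Voc}{\mathcal{V}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Efficient Decoding in Multi-Bit Distortion-Free\\
Watermarking of Random Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-bit watermark with a small enough false alarm probability can carry $k$ bits if the decoder tries $2^k$ keys. We ask how much of this payload remains when decoding must be efficient. We answer the question for language models whose next-token distributions are drawn independently from one law at every prefix and are accessed through calls. The text suffers memoryless token noise and the deletion of one passage, whose length $B$ is superlogarithmic and sublinear in the text length. The decoder may use both the model and the prompt. For every $\gamma\ge0$ we give a single-letter formula for the largest distortion-free rate achievable with $2^{(\gamma+o(1))B}$ calls, both for general encoders and for encoders that sample in one pass. The polynomial-time capacity is the information bottleneck function of the noise at the entropy per token, and a decoder that never calls the model attains it. Under mild nondegeneracy conditions it lies strictly below the Shannon capacity, although zero-bit detection reaches the Shannon limit with one call per token. The lower bounds need no cryptographic assumption.
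\end{abstract}

\section{Introduction}

Large language models (LLMs) write text that readers often cannot tell from human writing, and this fluency also serves misinformation, fraud and cheating. Holding such uses to account requires knowing where a text came from. A watermark records this at generation time. Kirchenbauer et al.~\cite{KGW} embed one by biasing the next-token probabilities. Later schemes~\cite{Aaronson,CGZ,KTHL} correlate the sampling with a secret key and leave the distribution of the text unchanged. All of these are \emph{zero-bit} schemes, which report only whether the watermark is present.

Boroujeny, Jiang, Zeng and Mark~\cite{DISC} asked for a watermark that also carries meta-information, such as a model version or a time stamp. They set six requirements:
\renewcommand{\labelenumi}{\Roman{enumi}.}
\begin{enumerate}\itemsep0pt
\item The text has the same distribution as unwatermarked text.
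\item False alarms are rare.
\item Watermarked text is reliably detected.
\item The watermark carries many bits.
\item The bit error rate (BER) is low.
\item \textbf{Decoding is efficient} and avoids a search over all messages.
\end{enumerate}
Their scheme, DISC, shifts the sampling interval of~\cite{CGZ} by an amount that depends on the message. In their analysis, carrying $k$ bits costs as much text as dividing the false alarm probability by $2^k$. The same trade is open to every zero-bit scheme: give each message its own key and test all $2^k$ keys. Thus Property~VI is what separates the multi-bit problem from the zero-bit problem. Does it cost any payload?

Efficient multi-bit constructions are known~\cite{Zamir,PRC}. Capacity theorems are known too, for decoders without the model~\cite{ArcMark} and for decoders that know the source~\cite{He,Forensics}, but they put no limit on the decoder's work. Experiments show that a decoder recovers more when it can run the model~\cite{CertMark}. Edits make the model hard to use, because one changed token alters every later next-token distribution; robust steganographic schemes~\cite{STEAD,Alkaid} must contend with this. Dedi\'c et al.~\cite{DIRR} proved query lower bounds for steganographic \emph{encoders}. The classical lower bounds on decoding effort~\cite{JB,Arikan} apply to sequential decoders of tree codes.

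We determine the price of Property~VI for the \emph{random language model}, in which each prefix receives an independent next-token distribution. Along any one text this is the i.i.d.\ source of~\cite{ArcMark} and of the simulations in~\cite{DISC}. Write $\zeta$ for the entropy per token, $X$ for a token and $Z$ for its noisy version. A text of $L$ tokens passes through memoryless noise and loses one passage of $B$ tokens, where $\log L\ll B\ll L$. Encoder and decoder both know the prompt and may call the model. We prove the following.
\begin{itemize}
\item With one call per token, zero-bit detection achieves every false alarm exponent below $C_\infty=\min\{\zeta,I(X;Z)\}$. This is also the multi-bit capacity when search is unlimited.
\item The multi-bit capacity in polynomial time is exactly
\[
\max\{I(A;Z):\ A-X-Z \text{ is Markov},\ I(A;X)\le\zeta\}.
\]
It is attained by an encoder with constant lookahead and a decoder that \emph{never calls the model}. It is strictly less than $C_\infty$ if the next-token distribution is not constant and some noisy symbol can arise from every token.
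\item We find the capacity at every intermediate budget of $2^{(\gamma+o(1))B}$ calls. We do the same for one-pass encoders, a class that contains all the mapping rules of~\cite{DISC}.
\end{itemize}
The lower bounds allow unlimited computation apart from model calls and assume nothing about the structure of the scheme. Table~\ref{tab:cmp} compares these results with earlier work.

\begin{table}[t]
\centering
\caption{Comparison with earlier work. \textbf{A}:~\cite{Aaronson,CGZ,KTHL}; \textbf{B}:~\cite{DISC,Zamir,PRC,CertMark}; \textbf{C}:~\cite{ArcMark,He,Forensics}. The settings differ; ours is given in Section~\ref{sec:prelim}.}
\label{tab:cmp}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
 & \textbf{A} & \textbf{B} & \textbf{C} & \textbf{This work}\\\hline
multi-bit payload & -- & \checkmark & \checkmark & \checkmark\\\hline
optimal rate with unlimited decoding & -- & -- & \checkmark & \checkmark\\\hline
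\textbf{optimal rate with limited model calls} & -- & -- & -- & \checkmark\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:zero} treats zero-bit detection. Section~\ref{sec:multi} states the main theorem and describes the optimal scheme. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base~2, and $h$ is the binary entropy function. We write $X_{[i:j]}=(X_i,\dots,X_j)$ and $X_{[j]}=X_{[1:j]}$. Random variables take values in standard Borel spaces. The prompt is fixed and known to all parties.

\begin{defn}[\textbf{Language model}]
Let $\Voc$ be a finite vocabulary. A \emph{language model} $\LM$ assigns a distribution $\LM(x)$ on $\Voc$ to each string $x$ of length less than $L$. It gives a string $x_{[t]}$ the probability $P_\LM(x_{[t]})=\prod_{s\le t}\LM(x_{[s-1]})(x_s)$. A \emph{call} returns $\LM(x)$ for any $x$ chosen by the caller. In the \emph{random language model} with law $\nu$, the distributions $\LM(x)$ are independent, each with law $\nu$.
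\end{defn}

\begin{defn}[\textbf{Distortion-free scheme}]
A scheme has a random key $K$, independent of the model. The encoder maps $K$ and a message $M\in\{0,1\}^k$ to a text $X_{[L]}$. For every model and every message, the text must have law $P_\LM$ over the choice of $K$. The decoder maps $K$ and a received text to a message or to $\bot$. Both may call the model. The \emph{cost} is the sum of their worst-case numbers of calls. The scheme is \emph{one-pass} if the encoder chooses each $X_t$ after calling the model only at the prefixes of $X_{[t-1]}$.
\end{defn}

Private coins are counted as part of the key, which can only help the decoder. Each key is used for one text.

\begin{defn}[\textbf{Edits}]
Each token $X_t$ passes independently through a channel $W$ with a finite output alphabet $\mathcal Z$, giving $Z_t$. Then $B$ consecutive symbols are deleted. Their position is fixed in advance and is unknown to the scheme. The \emph{error probability} and the \emph{BER} are averaged over the random model, the key, a uniform message and the noise, and maximized over this position. The output $\bot$ counts as $k$ bit errors. The \emph{false alarm probability} for a fixed model and a fixed text is the probability over $K$ of an output other than $\bot$.
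\end{defn}

A scheme may depend on $\nu$, $W$, $L$ and $B$. Let $D\sim\nu$, let $X$ have law $D$ given $D$, and let $Z$ be the output of $W$ on input $X$. Put
\[
\zeta=H(X\mid D),\qquad C_\infty=\min\{\zeta,\ I(X;Z)\}.
\]
\textbf{Throughout, $\nu$ and $W$ are fixed, $\zeta>0$, and the rows $W(\cdot\mid x)$ are distinct.}

\begin{defn}[\textbf{Mapping rule}]\label{def:rule}
Let $U$ be a finite-valued variable, jointly distributed with $(D,X)$ and independent of $D$. The conditional law $P(x\mid u,d)$ of $X$ satisfies $\sum_uP(u)P(x\mid u,d)=d(x)$ for $\nu$-almost every $d$. For the remaining $d$, set $P(x\mid u,d)=d(x)$. Cut $[0,1)$ into intervals of lengths $P(x\mid u,d)$, $x\in\Voc$, and let $\Gamma(y;u,d)$ be the token whose interval contains $y$.
\end{defn}

If $u\sim P_U$ and $y$ is independent and uniform, then $\Gamma(y;u,d)$ has law $d$. As in~\cite{DISC}, an encoder that uses a fresh such pair for each token is distortion-free. In running times, a call, an arithmetic operation on reals and an evaluation of a fixed rule $\Gamma$ each count as one step. When $\nu$ has finite support, the rule is described by a finite table.

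\section{Zero-bit Distortion-free Watermarking}\label{sec:zero}

We first show that detection is cheap. The key is a sequence of independent uniform numbers $y_{[L]}$, and the encoder uses the mapping rule with constant $U$. The detector regenerates the text $x$ from the key with $L$ calls. Fix a small $\eps>0$ and let $\iota(x,z)=\log(W(z\mid x)/P_Z(z))$. The detector rejects any text containing a symbol with $P_Z(z)=0$. Otherwise it accepts if, for some placement of a gap of length $B$ in the received text $z$ and for all $0\le t\le L$,
\begin{equation}\label{eq:test}
P_\LM(x_{[t]})\le2^{-t\zeta+\eps L}
\quad\text{and}\quad
\sum_{s>t,\ s\notin\text{gap}}\iota(x_s,z_s)\ge(L-t)I(X;Z)-\eps L .
\end{equation}

\begin{thm}\label{thm:zero}
For every $R<C_\infty$ there are $\eps,\beta>0$ such that the following holds as $L\to\infty$ with $B\le\beta L$. The detector accepts edited watermarked text with probability $1-o(1)$. With probability $1-o(1)$ over the random model, every text has false alarm probability at most $2^{-RL}$.
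\end{thm}

The proof is in Appendix~\ref{app:zero}. With one key per message, exhaustive search therefore achieves every rate below $C_\infty$. Checking a proposed message takes only $L$ calls.

\section{Multi-bit Distortion-free Watermarking}\label{sec:multi}

\subsection{Capacity with limited model calls}

Call a pair of random variables $(U,V)$ \emph{admissible} if $(U,V,D)-X-Z$ is a Markov chain and
\begin{equation}\label{eq:adm}
I(V;X\mid U)\le I(U,V;Z).
\end{equation}
For $\gamma\ge0$ define
\begin{equation}\label{eq:C}
C(\gamma)=\sup_{(U,V)\text{ admissible}}\ \min\big\{\zeta-I(U;X,D),\ \ I(X;Z),\ \ \gamma+I(U,V;Z)\big\}.
\end{equation}
Let $C_1(\gamma)$ be the same supremum restricted to pairs in which $U$ is independent of $D$.

\begin{thm}\label{thm:main}
Consider the random language model and the edits of Section~\ref{sec:prelim}. Fix $\gamma\ge0$ and $R>0$.
\begin{itemize}
\item[(a)] If $R<C(\gamma)$, there are $\beta,c>0$ such that, for all large $L$ and all $B\le\beta L$, some distortion-free scheme carries $k\ge RL$ bits with error probability at most $1/L$. Its false alarm probability is at most $2^{-\beta L}$ for every model and text. Its encoder makes $O(L)$ calls and runs in time $L^c$, and its decoder runs in time $L^c\,2^{\gamma B}$.
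\item[(b)] If $R>C(\gamma)$, there are $\eps,\beta,B_0>0$ such that, whenever $B_0\le B\le\beta L$, every distortion-free scheme that carries $k\ge RL$ bits with BER at most $\eps$ has cost greater than $2^{\gamma B}$. This holds even if the decoder is told where the passage was deleted.
\end{itemize}
Both statements hold for one-pass schemes with $C_1$ in place of $C$.
\end{thm}

For general encoders the formula needs only one auxiliary variable.

\begin{prop}\label{prop:formula}
With maxima over finite-valued $A$ such that $A-X-Z$ is Markov,
\begin{align}
C(\gamma)&=\max_A\ \min\{\zeta-I(A;X\mid Z),\ I(X;Z),\ \gamma+I(A;Z)\},\label{eq:CA}\\
C(0)&=\max\{I(A;Z):\ I(A;X)\le\zeta\}.\label{eq:IB}
\end{align}
Moreover, $C(0)<C_\infty$ under the following condition:
\begin{equation}\label{eq:nd}
\nu\text{ is not a point mass, and some }z\text{ has }W(z\mid x)>0\text{ for all }x .
\end{equation}
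\end{prop}

The function in~\eqref{eq:IB} is the information bottleneck of~\cite{WW,TPB}. Random substitution and random erasure at any positive rate satisfy the condition on $W$ in~\eqref{eq:nd}.

\begin{cor}\label{cor:cap}
Let $B/\log L\to\infty$ and $B/L\to0$. In the random language model, the supremum of the rates $k/L$ achievable with vanishing error is $C_\infty$ at unlimited cost, $C(\gamma)$ at cost $2^{(\gamma+o(1))B}$, and $C(0)$ in polynomial time. For one-pass schemes the three values are $C_\infty$, $C_1(\gamma)$ and $C_1(0)$. With general encoders, every rate below $C(0)$ is achieved in polynomial time by a decoder that makes no calls.
\end{cor}

\begin{cor}\label{cor:exp}
Assume~\eqref{eq:nd} and fix $R$ with $C(0)<R<C_\infty$. Let $B=\lfloor\beta L\rfloor$ for a small enough constant $\beta>0$. In the random language model, $k=\lceil RL\rceil$ bits can be carried with vanishing error, but every distortion-free scheme that does so has cost $2^{\Omega(k)}$.
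\end{cor}

Both parts of the attack are needed for a gap. Without token noise, \eqref{eq:IB} equals $\zeta$. If $B=O(\log L)$, then Theorem~\ref{thm:main}(a) with $\gamma=\zeta$ achieves every rate below $C_\infty$ in polynomial time.

\subsection{The lower bound}

A decoder that finds the message can rerun the encoder, so we may assume that at some point it writes down the deleted passage. Until then, none of its calls reaches a distribution that generated the later tokens. It must therefore find the passage while reading the later text without the distributions behind it. Any passage might be the deleted one, so \emph{every} passage must be described by the noisy text that follows it. A telescoping sum bounds the total information in these descriptions and gives~\eqref{eq:C} (Appendix~\ref{app:converse}).

This explains why deleting a vanishing fraction of the text can cost a constant fraction of the payload. A single parity of all passages would be short, but using it requires cleaning the noise from the later passages. Above rate $C(0)$ that requires the model, and the model in turn requires the missing passage.

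\subsection{The scheme}

We describe the one-pass scheme. The general scheme applies it to groups of a constant number of tokens (Appendix~\ref{app:general}).

The text consists of $N$ blocks of $\ell=\Theta(\log L)$ tokens and a short tail. The message is extended by $\lambda$ zeros, permuted by a keyed map $\pi$, and split into pieces $m_1,\dots,m_N$. As in DISC, it acts by cyclic shifts of the sampling variable. Here the shifts $\sigma_t(a,m)$ are random and accumulate from piece to piece.

A second layer lets each block describe the previous one. After generating the tokens $X^{(b)}$ of block $b$, the encoder picks a codeword $v_b(i_b,j_b)$ that matches them. A hash $g_b(j_b)$ of its index selects the word $u_{b+1}$ that steers the mapping rule in the next block. The decoder reads this layer without the model, and then uses it to prune a search over message prefixes. The layer combines Shannon strategies~\cite{Shannon} with Wyner--Ziv binning~\cite{WZ}, in the manner of~\cite{CKM}. Constraint~\eqref{eq:adm} has the form found in common randomness generation~\cite{AC}.

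Algorithms~\ref{alg:enc} and~\ref{alg:dec} give the scheme. Typicality is defined in Appendix~\ref{app:typ}, and the parameters are chosen in Appendix~\ref{app:onepass}.

\begin{algorithm}[t]
\caption{One-pass encoder}\label{alg:enc}
\begin{algorithmic}[1]
\REQUIRE key $K$ and message $M$
\STATE $(m_1,\dots,m_N)\gets\pi(M\,\|\,0^\lambda)$; \ $i_1\gets1$
\FOR{$b=1,\dots,N$}
\FOR{each position $t$ in block $b$}
\STATE $y_t\gets\sum_{a\le b}\sigma_t(a,m_a)\bmod1$; \ $X_t\gets\Gamma\big(y_t;\,u_{b,t}(i_b),\,\LM(X_{[t-1]})\big)$
\ENDFOR
\STATE $j_b\gets$ the first $j$ with $(u_b(i_b),v_b(i_b,j),X^{(b)})$ $2\eps$-typical, or $1$ if there is none
\STATE $\rho_b\gets(i_b,j_b)$; \ $i_{b+1}\gets g_b(j_b)$
\ENDFOR
\STATE In the tail, embed $\rho_N$ and the XOR of the $\rho_b$ over each residue class of $b$ modulo $\lceil B/\ell\rceil+3$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Decoder (all tests use $3\eps$-typicality)}\label{alg:dec}
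\begin{algorithmic}[1]
\REQUIRE key $K$ and a received text
\FOR{each placement of the gap (skip the placement if a step fails)}
\STATE In each block $b$ that avoids the gap, find the unique $i_b$ with $(u_b(i_b),Z^{(b)})$ typical
\STATE If $i_b$ and $i_{b+1}$ are known, find the unique $j_b\in g_b^{-1}(i_{b+1})$ with $(u_b(i_b),v_b(i_b,j_b),Z^{(b)})$ typical
\STATE Recover the other $\rho_b$ from the tail; this determines all the chosen words $u_b,v_b$
\FOR{$b=1,\dots,N$}
\STATE Extend each surviving message prefix by each possible piece, and generate its block $x^{(b)}$ from $u_b$ by line~4 of Algorithm~\ref{alg:enc}
\STATE Keep it if $(u_b,v_b,x^{(b)},Z^{(b)})$ is typical, omitting $Z^{(b)}$ if block $b$ meets the gap
\STATE Fail if more than $\Lambda$ prefixes survive
\ENDFOR
\STATE Add the survivors to a set $\mathcal L$
\ENDFOR
\STATE Output $M$ if it is the only message with $\pi(M\,\|\,0^\lambda)\in\mathcal L$; otherwise output $\bot$
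\end{algorithmic}
\end{algorithm}

\section{Numerical Examples}\label{sec:num}

\paragraph{Erasures.}
Let $W$ erase each token with probability $\delta\in(0,1)$. Then $I(A;Z)=(1-\delta)I(A;X)$, and taking $I(A;X)=\max\{\zeta-\gamma,0\}$ is optimal in~\eqref{eq:CA}. Hence
\[
C(\gamma)=\min\{\zeta,\ (1-\delta)H(X),\ (1-\delta)\zeta+\delta\gamma\}.
\]
Suppose the vocabulary is rich enough that $(1-\delta)H(X)\ge\zeta$. Exhaustive search then achieves $\zeta$, while polynomial time achieves only $(1-\delta)\zeta$, so the ratio can be arbitrarily large. The full rate requires $\gamma=\zeta$, which is the exponent of trying every plausible filling of the deleted passage.

\paragraph{A binary source.}
Let $\Voc=\{0,1\}$ and let $D(1)$ be uniform on $[0,1]$, the example used in~\cite{DISC}. Then $\zeta=1/(2\ln2)$. Let $W$ flip each bit with probability $p<1/2$, and write $p*q=p(1-q)+q(1-p)$. Mrs.\ Gerber's lemma~\cite{MGL} states that $H(Z\mid A)\ge h(p*h^{-1}(H(X\mid A)))$, with equality when $A$ is a symmetrically flipped copy of the uniform bit $X$. Therefore
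\[
C(0)=1-h\big(p*h^{-1}(1-\zeta)\big).
\]
For comparison, the rule $X=\mathbf 1[y<D(1)]$ of~\cite{CGZ} gives a decoder without the model $J=I(y;Z)=1-\int_0^1h(p*u)\,du$ bits per token.

To bound $C_1(0)$, let $A$ be the maximizer above. Take $(U,V)=(y,\text{constant})$ with probability $\theta$ and $(\text{constant},A)$ otherwise, recording the choice in $U$. If $\theta J=(1-\theta)(\zeta-C(0))$, both sides of~\eqref{eq:adm} equal $(1-\theta)\zeta$, and so does $\zeta-I(U;X,D)$. Thus $C_1(0)\ge\zeta J/(J+\zeta-C(0))$. Table~\ref{tab:num} lists some values.

\begin{table}[ht]
\centering
\caption{Rates in bits per token for the binary source, computed from the formulas.}\label{tab:num}
\medskip
\begin{tabular}{|c|c|c|c|c|}\hline
$p$ & $J$ & one-pass, $C_1(0)$ & polynomial time, $C(0)$ & unlimited, $C_\infty$\\\hline
0.01 & 0.26 & $\ge0.63$ & 0.68 & 0.72\\\hline
0.05 & 0.22 & $\ge0.40$ & 0.55 & 0.71\\\hline
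0.10 & 0.17 & $\ge0.25$ & 0.42 & 0.53\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For random language models under memoryless noise and one deleted passage, we determined the optimal trade-off between distortion-free payload and model calls. Under condition~\eqref{eq:nd}, verifying a message is easy at rates where finding it is provably hard. Efficient decoding therefore has a price. At that price, an encoder with constant lookahead makes the model and the prompt unnecessary for the decoder.

The results are asymptotic, and the degree of our polynomial running times grows as the rate approaches capacity. The random model is fully sensitive to its context, so it is a hard case for any black-box scheme meant to work on all models. Trained models partly forget their context, and our theorems do not say how much a decoder can gain from that. Finding the trade-off for such models is a natural next step.

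\appendix

\section{Preliminaries}

\subsection{The model as seen from the text}

We use the spine decomposition familiar from branching processes~\cite{LPP}. Let $X_{[L]}$ have law $P_\LM$ given the random model $\LM$, as the output of any distortion-free encoder does. A string \emph{extends} $x$ if it has $x$ as a prefix, possibly being equal to $x$. Put $D_t=\LM(X_{[t-1]})$. Let $G_t$ be the array of values $\LM(X_{[t-1]}w)$, indexed by the nonempty strings $w$ of length at most $L-t$ whose first token is not $X_t$. Set $S_t=(X_t,D_t,G_t)$.

\begin{lemma}\label{lem:spine}
Knowing $S_{[t]}$ is equivalent to knowing $X_{[t]}$ and the values of $\LM$ at all strings that do not extend $X_{[t]}$. In particular, $S_{[L]}$ is equivalent to $(\LM,X_{[L]})$. The $S_t$ are independent, and each $(X_t,D_t)$ is distributed as $(X,D)$. Given all the pairs $(X_t,D_t)$, the entries of the arrays $G_t$ are i.i.d.\ with law $\nu$.
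\end{lemma}

\begin{proof}
A string that does not extend $X_{[t]}$ is either a proper prefix of it or first differs from it at some position $s\le t$. This gives the first claim. For a fixed text $x$, the event $X_{[L]}=x$ weights the product law of $\LM$ by $\prod_t\LM(x_{[t-1]})(x_t)$. The $t$th factor involves only $(X_t,D_t)$, and different $S_t$ contain disjoint sets of entries of $\LM$. So the joint law factors as claimed.
\end{proof}

\subsection{Typical words and a code that needs no model}\label{app:typ}

A word of length $\ell$ is \emph{$\eps$-typical} for a law $P$ on a finite set if all its letters have positive probability and, for every $s\le\ell$, the vector of letter counts in its first $s$ positions is within $\eps\ell$ of $sP$ in $\ell_1$ norm. Dropping a coordinate preserves typicality. We use three standard facts. The constants in $O(\cdot)$ depend only on the laws and functions involved; those in $\Omega(\cdot)$ may also depend on the rates and tolerances.
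\begin{itemize}
\item[(T1)] An i.i.d.\ word is $\eps$-typical except with probability $2^{-\Omega(\ell)}$. An $\eps'$-typical word and its image under a memoryless channel are jointly $(\eps'+\eps)$-typical except with probability $2^{-\Omega(\ell)}$. Both follow from Hoeffding's inequality and a union bound over prefixes.
\item[(T2)] On any $s$ consecutive letters of an $O(\eps)$-typical word, a fixed function $f$ sums to $s\,\Ex f\pm O(\eps\ell)$.
\item[(T3)] Let $(U,F,F')$ be finite-valued and fix words $u$ and $f'$. If $s$ consecutive letters of a word $f$ are drawn independently from $P_{F|U}(\cdot\mid u_t)$, then $(u,f,f')$ is $3\eps$-typical with probability at most $2^{-sI(F;F'|U)+O(\eps\ell)}$. Indeed, the product of the ratios $P(f_t\mid u_t,f'_t)/P(f_t\mid u_t)$ over these positions has mean at most~$1$; apply (T2) and Markov's inequality.
\end{itemize}

The next lemma is Shannon's coding with causal state~\cite{Shannon}, which was applied to watermarking in~\cite{ArcMark}.

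\begin{lemma}\label{lem:free}
Let $U$ be as in Definition~\ref{def:rule} and let $0<R_0<I(U;Z)$. Using a fresh part of the key, a one-pass distortion-free encoder can embed $\lfloor\ell R_0\rfloor$ bits in a block of $\ell$ tokens. They can be decoded from the noisy block with no calls, in time $2^{O(\ell)}$ and with error probability $2^{-\Omega(\ell)}$. Moreover, some such variable $U^\circ$ has $I(U^\circ;Z)>0$.
\end{lemma}

\begin{proof}
Give each bit string an independent word $u$ with i.i.d.\ $P_U$ letters, and sample with $\Gamma$ and fresh uniform $y_t$. The pairs $(u_t,Z_t)$ of the chosen word are i.i.d.\ $P_{UZ}$, and the other words are independent of the block. Decode by typicality, using (T1), (T3) and a union bound.

Since $\zeta>0$, two tokens $x\ne x'$ have $\mu=\Ex\min\{D(x),D(x')\}>0$. Let $U^\circ$ be a uniform sign, and move mass $U^\circ\min\{D(x),D(x')\}$ from $x'$ to $x$. Given $U^\circ=\pm1$, the law of $Z$ is $P_Z\pm\mu\,(W(\cdot\mid x)-W(\cdot\mid x'))$. These two laws differ.
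\end{proof}

\section{Zero-bit Distortion-free Watermarking}\label{app:zero}

We prove Theorem~\ref{thm:zero}. Write $I=I(X;Z)$. Choose $\eps$ and $\beta$ with $4\eps<C_\infty-R$ and $\beta I\le\eps/2$. For watermarked text the triples $(D_t,X_t,Z_t)$ are i.i.d. By the strong law of large numbers, \eqref{eq:test} holds for the true gap and all $t$ with probability $1-o(1)$.

Now fix a text $z$ and a gap. Let $\mu$ be the $P_\LM$-measure of the strings $x$ that satisfy~\eqref{eq:test} for all $t$. Then $\Ex\mu^L$ is the probability that $L$ samples, drawn independently from the same random model, all pass. Reveal the samples one at a time, together with the distributions along them, and suppose that all samples so far have passed.

Let $t$ be the length of the longest prefix that the next sample shares with an earlier one. It follows a given earlier sample for $t$ steps with probability at most $2^{-t\zeta+\eps L}$. If $t<L$, its tokens after position $t+1$ come from unrevealed distributions, so they are i.i.d.\ $P_X$. Since $\Ex\,2^{\iota(X,z_s)}=1$, they pass the second test at $t+1$ with probability at most $2^{-(L-t-1)I+\eps L}$. Summing over $t$ and over the earlier samples, the next sample passes with probability at most
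\[
p_0=L(L+1)\,2^{-(L-1)C_\infty+2\eps L}.
\]
The first sample obeys the same bound, by the second test at $t=0$. Hence $\Ex\mu^L\le p_0^L$, and $\mu>2^{\eps L}p_0$ has probability at most $2^{-\eps L^2}$. Take a union bound over the at most $(L+1)|\mathcal Z|^L$ pairs of a text and a gap. For all models outside a set of probability $o(1)$, every text has false alarm probability at most $(L+1)2^{\eps L}p_0$, which is at most $2^{-RL}$ for large $L$. \qed

\section{Multi-bit Distortion-free Watermarking}

\subsection{Part 1: The lower bound}\label{app:converse}

We prove Theorem~\ref{thm:main}(b). Take a scheme with $k\ge RL$, BER at most $\eps$ and cost $T\le2^{\gamma B}$. Here $o(1)$ denotes a term that tends to zero as $\eps\to0$, $B\to\infty$ and $B/L\to0$, uniformly over schemes. It suffices to show that $R\le C(\gamma)+o(1)$, and that $R\le C_1(\gamma)+o(1)$ for a one-pass scheme.

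\paragraph{Step 1: from bit errors to block errors.}
By the Gilbert--Varshamov bound, there is a code in $\{0,1\}^k$ of distance greater than $2\sqrt\eps\,k$ and size at least $2^{k(1-h(2\sqrt\eps))}$. Embed a codeword XORed with a uniform pad, which we add to the key. Remove the pad after decoding and take the nearest codeword. By Markov's inequality this fails with probability at most $\sqrt\eps$, and it needs no extra calls. From now on $M$ is a uniform codeword.

Put $\kappa=\frac1LI(M;Z_{[L]}\mid K,\LM)$. Fano's inequality, data processing and Lemma~\ref{lem:spine} give
\begin{equation}\label{eq:fano}
R-o(1)\le\kappa\le\tfrac1LI(X_{[L]};Z_{[L]})=I(X;Z).
\end{equation}
Define $U_t=(K,S_{[t-1]})$ and $V_t=Z_{[t+1:L]}$, and let
\[
\alpha_1=\frac1L\sum_{t=1}^LI(U_t;S_t),\qquad \alpha_2=\frac1L\sum_{t=1}^LI(V_t;S_t\mid U_t).
\]

\paragraph{Step 2: the key and the message share the entropy.}
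Since $(K,M)$ is independent of $\LM$,
\[
I(K;S_{[L]})+I(M;S_{[L]}\mid K)=I(K,M;X_{[L]}\mid\LM)\le H(X_{[L]}\mid\LM)=L\zeta .
\]
The first term equals $L\alpha_1$, by the chain rule and the independence of the $S_t$. The second equals $I(M;X_{[L]}\mid K,\LM)$, which is at least $L\kappa$. Hence
\begin{equation}\label{eq:budget}
\alpha_1+\kappa\le\zeta .
\end{equation}

\paragraph{Step 3: the key and the later text must describe each passage.}
Suppose that positions $a+1,\dots,b$ are deleted, where $b=a+B$. Consider the procedure that runs the decoder and then runs the encoder on the decoded message. List all the strings on which it calls the model, followed by the text that it produces. The list has at most $T+1$ entries. Let $F_0$ be the event that some entry extends $X_{[b]}$. Correct decoding implies $F_0$, since the last entry is then $X_{[L]}$.

Put $\Theta=(K,S_{[a]},Z_{[a]},Z_{[b+1:L]})$. The event $F_0$ is determined by $(\Theta,S_{[a+1:b]})$. To see this, simulate the procedure and stop at the first entry that extends $X_{[b]}$. By Lemma~\ref{lem:spine}, $S_{[b]}$ answers every call before that entry.

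Let $F$ be the event that $F_0$ holds and $\prod_{t=a+1}^bD_t(X_t)\le2^{-B(\zeta-\xi)}$. By the weak law of large numbers, we can choose $\xi=o(1)$ so that $\Pr(F)\ge1-o(1)$.

Let $Q$ be the product of the laws of $\Theta$ and $S_{[a+1:b]}$. We can sample from $Q$ as follows. Draw $\Theta$. Complete the model with fresh independent values at the strings that extend $X_{[a]}$. Then sample $B$ further tokens from the completed model and read off $S_{[a+1:b]}$. In this experiment, the procedure's list is fixed by $\Theta$ and the completed model \emph{before} the $B$ tokens are sampled. The event $F$ requires those tokens to equal one of at most $T+1$ fixed continuations, each of probability at most $2^{-B(\zeta-\xi)}$. Therefore
\[
Q(F)\le(T+1)\,2^{-B(\zeta-\xi)} .
\]
Data processing for relative entropy now gives
\[
I(S_{[a+1:b]};\Theta)\ge\Pr(F)\log\frac1{Q(F)}-1\ge B(\zeta-\gamma-o(1)).
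\]
We may drop $Z_{[a]}$ from $\Theta$, because it is generated from $X_{[a]}$ with independent noise. The chain rule then bounds the left side by $\sum_{t=a+1}^bI(S_t;U_t,V_t)$. The joint law of $(K,S_{[L]},Z_{[L]})$ does not depend on which passage is deleted, so we may sum over $\lfloor L/B\rfloor$ disjoint passages:
\begin{equation}\label{eq:describe}
\alpha_1+\alpha_2\ge\zeta-\gamma-o(1).
\end{equation}

\paragraph{Step 4: the descriptions must pass through the noise.}
We use the sum identity of~\cite{CK}. Let $f(t)=I(S_{[t]};Z_{[t+1:L]}\mid K)$, which is finite, and note that $f(0)=f(L)=0$. By the chain rule,
\[
I(V_t;S_t\mid U_t)-I(Z_t;S_{[t-1]}\mid K,V_t)=f(t)-f(t-1).
\]
Summing over $t$ gives
\begin{equation}\label{eq:sum}
\alpha_2=\frac1L\sum_tI(Z_t;S_{[t-1]}\mid K,V_t)\le\frac1L\sum_tI(U_t,V_t;Z_t).
\end{equation}

\paragraph{Step 5: one letter.}
Let $\tau$ be uniform on $\{1,\dots,L\}$ and independent of everything else. Put $U=(\tau,U_\tau)$, $V=V_\tau$ and $(D,X,Z)=(D_\tau,X_\tau,Z_\tau)$. This triple has the required law and is independent of $\tau$. The chain $(U,V,D)-X-Z$ is Markov, since the noise at position $t$ is independent of $(U_t,V_t,S_t)$.

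The right side of~\eqref{eq:sum} equals $I(U,V;Z)$. Also, $I(V;X\mid U)\le\alpha_2$ and $I(U;X,D)\le\alpha_1$. So $(U,V)$ is admissible, and \eqref{eq:budget}--\eqref{eq:sum} give
\[
\kappa\le\zeta-I(U;X,D),\qquad
\kappa\le\zeta-\alpha_1\le\gamma+\alpha_2+o(1)\le\gamma+I(U,V;Z)+o(1).
\]
With~\eqref{eq:fano}, this proves $R\le C(\gamma)+o(1)$.

Finally, suppose the scheme is one-pass, and fix a string $x$ of length $t-1$. The event $X_{[t-1]}=x$, and the value of $U_t$ on that event, depend only on $K$, $M$ and the model at strings that do not extend $x$. All of these are independent of $\LM(x)$. Hence $U_t$ is independent of $D_t$, so $U$ is independent of $D$ and $R\le C_1(\gamma)+o(1)$. \qed

\subsection{Part 2: One-pass encoders}\label{app:onepass}

We prove Theorem~\ref{thm:main}(a) for one-pass schemes. Let $R<C_1(\gamma)$.

\begin{lemma}\label{lem:strict}
There is an admissible pair of finite-valued variables $(U,V)$, with $U$ independent of $D$, for which~\eqref{eq:adm} is strict and
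\begin{equation}\label{eq:rates}
R<\min\{H(X\mid U,D),\ \ I(X;V,Z\mid U),\ \ \gamma+I(X;V\mid U)\}.
\end{equation}
\end{lemma}

\begin{proof}
Start from a pair that witnesses $R<C_1(\gamma)$. Independence gives $\zeta-I(U;X,D)=H(X\mid U,D)$. Append to $V$ a copy of $X$ that is erased independently with probability $1-\theta$. Both sides of~\eqref{eq:adm} are affine and nondecreasing in $\theta$. Take the largest $\theta\in[0,1]$ for which~\eqref{eq:adm} holds.

If $\theta=1$, then $I(X;V\mid U)=H(X\mid U)\ge H(X\mid U,D)$, and~\eqref{eq:rates} follows. If $\theta<1$, then $I(X;V\mid U)=I(U,V;Z)$. In that case $I(X;V,Z\mid U)=I(U,V;Z)+I(X;Z\mid U,V)=I(X;Z)$, and~\eqref{eq:rates} follows again.

Next, with a small probability use the pair $(U^\circ,\text{constant})$ from Lemma~\ref{lem:free} instead, and record this choice in $U$. Every information quantity in~\eqref{eq:adm} and~\eqref{eq:rates} is affine in that probability. So~\eqref{eq:adm} becomes strict while~\eqref{eq:rates} persists. Finally, quantize $U$ and $V$ by refining finite partitions that generate their $\sigma$-fields. Each quantity is a signed sum of conditional entropies of $X$ or $Z$, and these converge by martingale convergence. A fine enough partition preserves all the strict inequalities.
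\end{proof}

\paragraph{Parameters.}
Choose $R'>R$ that still satisfies~\eqref{eq:rates}. Since~\eqref{eq:adm} is strict and $I(V;Z\mid U)\le I(V;X\mid U)$, we can choose $R_1$ and $R_2$ with
\[
0<R_1<I(U;Z),\qquad R_2>I(V;X\mid U),\qquad R_2-R_1<I(V;Z\mid U).
\]
Then choose $\eps$, $\eta$ and $\beta$ small, in this order, and a large constant $c_0$. Put
\[
\ell=\lceil c_0\log L\rceil,\quad N=\lfloor(1-\eta)L/\ell\rfloor,\quad \lambda=\lceil\eta L\rceil,\quad \Lambda=1+L^4\,2^{\gamma(B+2\ell)} .
\]
We round $\ell R'$, $\ell R_1$ and $\ell R_2$ to integers without further comment. The payload is $k=N\ell R'-\lambda$, which is at least $RL$ for small $\eta$ and large $L$. The key consists of the following independent parts, of polynomial total size.
\begin{itemize}\itemsep0pt
\item For each block $b$, a codebook. It has $2^{\ell R_1}$ words $u_b(i)$ with i.i.d.\ $P_U$ letters. For each $i$ it has $2^{\ell R_2}$ words $v_b(i,j)$, drawn independently and letter by letter from $P_{V|U}$ given $u_b(i)$. The letter of $u_b(i)$ used at text position $t$ is $u_{b,t}(i)$.
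\item For each block $b$, a uniformly random map $g_b$ from indices $j$ to indices $i$.
\item A uniform shift $\sigma_t(a,m)\in[0,1)$ for each $t\le L$, $a\le N$ and $m\in\{0,1\}^{\ell R'}$.
\item A uniformly random invertible affine map $\pi$ of the field with $2^{k+\lambda}$ elements.
\item The randomness for the tail.
\end{itemize}
The tail carries $O(B+\ell)$ bits, in blocks coded by Lemma~\ref{lem:free} with $U^\circ$. They are sent twice, with $B$ plainly sampled tokens between the copies, so that one copy avoids the gap. For small $\beta$ this fits in $\eta L$ tokens. Any remaining tokens are sampled plainly.

\paragraph{The scheme is distortion-free.}
Fix the model, the message and $\pi$. The index $i_b$ depends only on key material for earlier blocks. Hence each pair $(u_{b,t}(i_b),y_t)$ has law $P_U\times\text{Uniform}[0,1)$ and is independent of the earlier tokens. By Definition~\ref{def:rule}, each token has the model's conditional law. The same holds in the tail.

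\paragraph{Recovering the descriptions.}
Consider the true placement of the gap. Write $u_b,v_b$ for the chosen words and $Z^{(b)}$ for the noisy block before deletion. In the random model, the letters $(u_{b,t},D_t,X_t,Z_t)$ are i.i.d.\ copies of $(U,D,X,Z)$. Each of the following fails with probability $2^{-\Omega(\ell)}$.
\begin{itemize}
\item[(G1)] \emph{$(u_b,v_b,X^{(b)},Z^{(b)})$ is $3\eps$-typical.} By (T1), we may assume that $(u_b,X^{(b)})$ is $\eps$-typical. A word drawn from $P_{V|U,X}$ completes it to a $2\eps$-typical triple with probability at least $1/2$. By (T2) and a change of measure, a word drawn from $P_{V|U}$ does so with probability at least $2^{-\ell(I(V;X|U)+O(\eps))}$. Since $R_2>I(V;X\mid U)$, the encoder finds one except with probability $2^{-\Omega(\ell)}$. Now apply (T1) to the channel $W$.
\item[(G2)] \emph{No $i\ne i_b$ makes $(u_b(i),Z^{(b)})$ $3\eps$-typical.} This follows from (T3) and $R_1<I(U;Z)$.
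\item[(G3)] \emph{No $j\ne j_b$ with $g_b(j)=g_b(j_b)$ makes $(u_b,v_b(i_b,j),Z^{(b)})$ $3\eps$-typical.} For each fixed $j$, the word $v_b(i_b,j)$ is independent of $Z^{(b)}$ given $u_b$. The map $g_b$ is independent of the codebook, of $Z^{(b)}$ and of $j_b$. By (T3), the expected number of such $j$ is at most $2^{\ell(R_2-R_1-I(V;Z|U)+O(\eps))}$.
\item[(G4)] \emph{For each $s\le\ell$, the product of $P(X_t\mid u_{b,t},D_t)$ over the first $s$ positions of the block is at most $2^{-sH(X|U,D)+\eps\ell}$.} The negative logarithms of the factors are i.i.d.\ and nonnegative, with mean $H(X\mid U,D)$. Truncate them and apply Hoeffding's inequality.
\end{itemize}
Let $\mathcal G$ be the event that (G1)--(G4) hold in every block and every noisy tail block decodes correctly. For large $c_0$ it has probability at least $1-L^{-2}$. On $\mathcal G$, lines 2 and~3 of Algorithm~\ref{alg:dec} recover $\rho_b$ whenever $b<N$ and blocks $b$ and $b+1$ avoid the gap. Apart from $N$, the missing indices form an interval of at most $\lceil B/\ell\rceil+3$ blocks. The tail therefore supplies all the missing $\rho_b$.

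\paragraph{The search.}
Condition on the true pieces $m_1,\dots,m_N$, the codebooks and maps $g_b$, the shifts $\sigma_t(a,m_a)$, the tail randomness, the text, the distributions along the text, and the noise. Assume that $\mathcal G$ holds. Because the encoder is one-pass, the other shifts and the model values off the true text remain independent, with their original laws. The true prefix always passes the tests, by (G1).

Take a wrong prefix $m'$ that first differs from $m$ in piece $a$. From block $a$ on, its sampling variables are i.i.d.\ uniform, since they contain the unused shifts $\sigma_t(a,m_a')$. By (G4), it reproduces the first $s$ tokens of block $a$ with probability at most $2^{-sH(X|U,D)+\eps\ell}$. In particular, some wrong piece reproduces its whole block with probability at most $N2^{\ell(R'-H(X|U,D)+\eps)}\le L^{-2}$. We count this as an error, and consider only wrong prefixes that leave the true text within block $a$.

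Suppose that $m'$ first differs from the true text at the $s$th token of block $a$. After that token it visits only fresh model values. Since $U$ is independent of $D$, its later tokens are independent, with laws $P_{X|U}(\cdot\mid u_{b,t})$. Put
\[
r=\min\{H(X\mid U,D),\,I(X;V,Z\mid U)\},\qquad r_0=\min\{H(X\mid U,D),\,I(X;V\mid U)\}.
\]
If block $a$ avoids the gap, then by (T3) the probability that $m'$ leaves the true text there and passes the test is at most
\[
\sum_{s=1}^{\ell}2^{-(s-1)H(X|U,D)-(\ell-s)I(X;V,Z|U)+O(\eps\ell)}\le2^{-\ell(r-O(\eps))}.
\]
Again by (T3), it passes each later block that avoids the gap with conditional probability at most $2^{-\ell(r-O(\eps))}$. For a block that meets the gap, both bounds hold with $r_0$ in place of $r$.

There are $2^{\ell R'}$ choices for each piece, and~\eqref{eq:rates} gives $R'<r$ and $R'<r_0+\gamma$. For small $\eps$, each block that avoids the gap thus multiplies the expected count by at most~$1$. Each of the at most $B/\ell+2$ other blocks multiplies it by at most $2^{\gamma\ell}$. Summing over $a$ and over all prefix lengths, the expected number of such wrong survivors is at most $N^22^{\gamma(B+2\ell)}$. By Markov's inequality they cause the limit $\Lambda$ to be exceeded with probability at most $L^{-2}$. Hence $m\in\mathcal L$ with probability at least $1-3L^{-2}$.

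\paragraph{The final check.}
We always have $|\mathcal L|\le(L+1)\Lambda$, and $\mathcal L$ depends on $\pi$ only through $m$. Given $M$ and $m$, for any $m'\ne m$ the string $\pi^{-1}(m')$ is uniform among those different from $M\,\|\,0^\lambda$. It ends in $0^\lambda$ with probability at most $2^{-\lambda}$. So a wrong message passes with probability at most $(L+1)\Lambda2^{-\lambda}$, which is at most $2^{-\beta L}$ for small $\beta$ and large $L$. For a fixed model and text, $\mathcal L$ is independent of $\pi$, and the same bound holds for false alarms.

The total error probability is at most $1/L$ for large $L$. Since $2^{O(\ell)}$ is polynomial in $L$, the running times are as stated. \qed

\subsection{Part 3: Proof of Proposition~\ref{prop:formula}}

For a Markov chain $A-X-Z$ we have $I(A;X\mid Z)=I(A;X)-I(A;Z)$. An \emph{erased copy} of $A$ equals $A$ with some probability $\theta$, independently of everything else, and equals an erasure symbol otherwise. Its mutual informations with $X$ and with $Z$ are $\theta$ times those of $A$.

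Let $(U,V)$ be admissible and put $A=(U,V)$. Then~\eqref{eq:adm} says that $I(U;X)\ge I(A;X\mid Z)$. As $I(U;X,D)\ge I(U;X)$, the minimum in~\eqref{eq:C} is at most the minimum in~\eqref{eq:CA}. By Carath\'eodory's theorem, $A$ can be replaced by a variable with at most $|\Voc|+2$ values while $P_X$, $H(X\mid A)$ and $H(Z\mid A)$ are preserved. The maxima therefore exist by compactness. Conversely, generate $A$ from $X$ alone, put $V=A$, and let $U$ be an erased copy of $A$ with $I(U;X)=I(A;X\mid Z)$. This pair is admissible and has $I(U;X,D)=I(U;X)$. This proves~\eqref{eq:CA}.

Let $\gamma=0$. If $I(A;X)\le\zeta$, the minimum in~\eqref{eq:CA} equals $I(A;Z)$. Otherwise take an erased copy $A'$ with $\theta=\zeta/I(A;X)$. It has $I(A';X)=\zeta$ and $I(A';Z)=\zeta-\theta I(A;X\mid Z)$, which is at least the minimum for $A$. This proves~\eqref{eq:IB}.

Assume~\eqref{eq:nd} and put $\delta=\min_xW(z\mid x)>0$ for the symbol $z$ there. Then $W$ can be simulated from an erasure channel with erasure probability $\delta$. So $I(A;Z)\le(1-\delta)I(A;X)$ and $C(0)\le(1-\delta)\zeta<\zeta$. Suppose a maximizer in~\eqref{eq:IB} had $I(A;Z)=I(X;Z)$. Then $I(X;Z\mid A)=0$, and since the rows of $W$ are distinct, $A$ would determine $X$. This would give $I(A;X)=H(X)>\zeta$, because $\nu$ is not a point mass. That is a contradiction, so $C(0)<I(X;Z)$ as well. \qed

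\subsection{Part 4: General encoders}\label{app:general}

Group the tokens $q$ at a time. The law $\bar D$ of the next group $\bar X$ can be computed with at most $|\Voc|^q$ calls. For different prefixes made of whole groups, it uses disjoint sets of model values. So the grouped model is again a random language model, with entropy $q\zeta$. Its channel $W^q$ has distinct rows, and its output $\bar Z$ satisfies $I(\bar X;\bar Z)=qI(X;Z)$.

\begin{lemma}\label{lem:group}
Let $A$ be finite-valued and generated from $X$ alone. Let $U$ be an erased copy of $A$ with $I(U;X)<\zeta$. There are variables $\bar U$ and $\bar V$, with $\bar U$ independent of $\bar D$ and $(\bar U,\bar V,\bar D)-\bar X-\bar Z$ Markov, such that as $q\to\infty$,
\begin{align*}
I(\bar U;\bar X,\bar D)&\le qI(U;X), & I(\bar V;\bar X\mid\bar U)&\le qI(A;X\mid U)+o(q),\\
I(\bar U,\bar V;\bar Z)&\ge qI(A;Z), & I(\bar U;\bar Z)&\ge qI(U;Z)-o(q).
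\end{align*}
\end{lemma}

\begin{proof}
Generate $(A_t,U_t)$ from each token $X_t$ of $\bar X$, independently across $t$. We first show that $I(U_{[q]};\bar D)=o(q)$. Put $\phi(u,x)=P(u\mid x)/P(u)$ for $P(u)>0$, and let $\phi_*\ge1$ be its maximum. The letters $U_t$ are i.i.d., so
\[
I(U_{[q]};\bar D)=\Ex\log\sum_{x\in\Voc^q}\bar D(x)\prod_{t\le q}\phi(U_t,x_t).
\]
Condition on all the $(X_t,D_t,U_t)$, and put $\Pi_t=\prod_{s\le t}D_s(X_s)\phi(U_s,X_s)$. The term $x=\bar X$ equals $\Pi_q$. By Lemma~\ref{lem:spine}, the model values off the text are i.i.d., and $\Ex\sum_vD(v)\phi(u,v)=1$ for each $u$. Hence the terms that first differ from $\bar X$ at position $t$ have total conditional mean at most $\phi_*\Pi_{t-1}$. By Jensen's inequality,
\[
I(U_{[q]};\bar D)\le\log\big((q+1)\phi_*\big)+\Ex\max_{0\le t\le q}\log\Pi_t .
\]
The walk $\log\Pi_t$ has i.i.d.\ steps with mean $I(U;X)-\zeta<0$, so its supremum is almost surely finite. Also, $0\le\frac1q\max_{t\le q}\log\Pi_t\le\log\phi_*$. By bounded convergence, the right side is $o(q)$.

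The strong functional representation lemma~\cite[Theorem~1]{SFRL} states the following. If $I(F;F')=I_0<\infty$, there is a variable $E$, independent of $F$, such that $F'$ is a function of $(E,F)$ and $H(F'\mid E)\le I_0+\log(I_0+1)+4$. Apply it to $F=\bar D$ and $F'=U_{[q]}$, and call the result $\bar U$. Then $H(U_{[q]}\mid\bar U)=o(q)$. Take $\bar U$ conditionally independent of $(\bar X,A_{[q]},\bar Z)$ given $(\bar D,U_{[q]})$, and put $\bar V=(U_{[q]},A_{[q]})$. The Markov condition holds, and
\begin{align*}
I(\bar U;\bar X,\bar D)&=I(U_{[q]};\bar X\mid\bar D)\le H(U_{[q]})-H(U_{[q]}\mid\bar X)=qI(U;X),\\
I(\bar V;\bar X\mid\bar U)&\le H(U_{[q]}\mid\bar U)+H(A_{[q]}\mid U_{[q]})-H(A_{[q]}\mid\bar X,U_{[q]},\bar U,\bar D)\\
&=o(q)+qI(A;X\mid U).
\end{align*}
The third bound holds because $\bar V$ contains $A_{[q]}$. The fourth follows from $I(\bar U;\bar Z)\ge I(U_{[q]};\bar Z)-H(U_{[q]}\mid\bar U)$.
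\end{proof}

We now prove Theorem~\ref{thm:main}(a) for general encoders. Let $0<R<C(\gamma)$ and let $A$ attain~\eqref{eq:CA}. If $I(A;Z)=0$, then constant $U$ and $V$ show that $R<C_1(\gamma)$, and Part~2 applies. Otherwise choose an erased copy $U$ of $A$ with
\[
I(A;X\mid Z)<I(U;X)<\zeta-R .
\]
The first inequality says that $I(A;X\mid U)<I(A;Z)$. For a large constant $q$, the pair in Lemma~\ref{lem:group} is therefore admissible. It shows that the one-pass rate function of the grouped model exceeds $qR$ at the argument $q\gamma$.

Apply Part~2 to $\lfloor L/q\rfloor$ groups, at a rate slightly above $qR$, with a gap of $\lceil B/q\rceil+1$ groups. Sample the leftover tokens plainly. The decoder tries each of the at most $L+1$ placements of the token gap and discards a window of $\lceil B/q\rceil+1$ groups containing all groups that the gap meets. The analysis in Part~2 used only the true placement and the bound on $|\mathcal L|$, so it applies unchanged. The encoder makes $O(L)$ calls, and the decoding time is $L^{O(1)}2^{q\gamma(B/q+2)}=L^{O(1)}2^{\gamma B}$. \qed

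\subsection{Part 5: Proofs of the corollaries}

By~\eqref{eq:C}, the functions $C$ and $C_1$ are nondecreasing, $1$-Lipschitz and at most $C_\infty$. Constant $U$ and $V$ show that both equal $C_\infty$ for $\gamma\ge\zeta$. Inequalities~\eqref{eq:fano} and~\eqref{eq:budget} do not use the cost, so no scheme exceeds $C_\infty$. When $B/\log L\to\infty$, every polynomial in $L$ is $2^{o(B)}$. The capacities in Corollary~\ref{cor:cap} now follow from Theorem~\ref{thm:main} and continuity in $\gamma$.

For the last claim of that corollary, let $R<C(0)$. By~\eqref{eq:IB}, an erased copy $U$ of a maximizer has $I(U;X)<\zeta$ and $I(U;Z)>R$. Lemma~\ref{lem:group} and a fine quantization give a finite-valued $\bar U$, independent of $\bar D$, with $I(\bar U;\bar Z)>qR$. Fill the whole grouped text with blocks of $\ell=\lceil c_0\log L\rceil$ groups, each coded by Lemma~\ref{lem:free} at a rate above $qR$. The gap meets at most $n_0=\lceil B/(q\ell)\rceil+1$ consecutive blocks. Use the last $n_0$ blocks to make the XOR over each residue class modulo $n_0$ vanish. The other blocks carry $\pi(M\,\|\,0^\lambda)$, with $\lambda=\lceil\eta L\rceil$ and $\eta$ small. Each placement of the gap yields one candidate, and the final check of Part~2 selects the right one. This takes polynomial time, and the decoder makes no calls.

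For Corollary~\ref{cor:exp}, apply Theorem~\ref{thm:main}(a) with $\gamma=\zeta$ and Theorem~\ref{thm:main}(b) with $\gamma=(R-C(0))/2$. The latter choice has $C(\gamma)\le C(0)+\gamma<R$, so the cost exceeds $2^{\gamma\lfloor\beta L\rfloor}=2^{\Omega(k)}$. \qed

\end{document}
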